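# Finite-Time Target-Centric Formation of Multiple Unmanned Systems: Admissible Fractional Powers under Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to absolute constants, the fractional powers for which the decentralized controller of Dutta, Qian, Sun and Pack brings $n\ge2$ unmanned aerial vehicles (UAVs) into a target-centric formation under every time-varying connected undirected topology. The powers are set by a parameter $\tau\in(-\frac12,0)$, and the gains enter through a damping ratio $\zeta$. If $n|\tau|\le\frac18\min\{1,\zeta\}$, the formation is reached in finite time, with error and settling-time bounds that are independent of the weights and the switching. If $n|\tau|\ge\min\{16,160\zeta\}$, switching among connected graphs can make the errors unbounded, however long the dwell time. For the distance-dependent weights of the original model and bounded initial errors, we obtain a range of $\tau$ independent of $n$. We also give a condition on the parameters and the initial state under which connectivity is preserved. Finally, we show that with these weights and weak damping, two UAVs can oscillate forever on a complete graph, so the original convergence theorem needs a restriction on its parameters. Throughout, the inputs are unsaturated and the UAV speeds are assumed to stay nonzero.

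## 1. Introduction

Surrounding a mobile target with a team of UAVs is a basic task in cooperative control. Its difficulty comes largely from the network, whose links appear, disappear and change strength during the mission. Ren [2, 3] introduced linear tracking laws in which each agent feeds forward the inputs of its neighbors. Dutta, Qian, Sun and Pack [1] placed fractional powers, governed by a parameter $-\frac12<\tau\le0$, on the position and velocity differences in such a law. Their Theorem 1 states that the formation is reached asymptotically if and only if the graph has a spanning tree at all times. The argument in [1] neglects a coupling residual when the powers are close to one, but does not determine how close they must be. It gives no settling time, and it assumes connectivity along the whole trajectory.

Fractional powers are a standard route to finite-time convergence. Bhat and Bernstein [4] showed that a stabilizing linear feedback for an integrator chain becomes finite-time stabilizing under a sufficiently small homogeneous change of its powers. For double integrators on fixed undirected graphs, finite-time consensus was established in [5, 6]. A recent framework of arbitrary order, applied to fixed graphs, is given in [7]. The work of [8] obtains a full range of homogeneity degrees by transmitting an additional vector between agents.

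Switching topologies have been treated for first-order agents in [9, 10], and for second-order agents with the help of distributed estimators in [11]. Homogeneous stabilization of switched linear plants is studied in [12]. Recently, [13] derived a graph-independent settling time and connectivity certificates for first-order agents that know their own tracking errors. To our knowledge, no earlier result determines which powers are admissible when second-order agents apply them to each relative measurement and the graph switches.

This work settles that question, up to absolute constants, for the unmodified controller of [1].

- Theorem 1 replaces asymptotic by finite-time convergence under an explicit condition on $\tau$. The weights may be measurable, directed and arbitrarily small, provided that a certain flow length is bounded. For connected undirected graphs this length is at most $n$.
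- Theorem 2 shows that, under arbitrary undirected switching, the condition has the best possible order in both team size and damping.
- Theorem 3 concerns the weights of [1]. It removes the dependence on $n$ for bounded initial errors. With enough damping and an initial range margin, it also turns connectivity into a conclusion.
- Theorem 4 shows that Theorem 1 of [1] is false, in its own communication model, if all positive gains are allowed.

Several of our tools are borrowed. The $\ell^1$ length of an electrical flow, and its estimation through voltage cuts, appear in [14, 15]. Our shrinking invariant set is a nonsmooth variant of the implicit Lyapunov method [16]. The approximation of averaged dynamics by switching is classical (see [17]), as is the reduction of a weakly nonlinear periodic problem to its first harmonic [18].

Section 2 describes the network and the control objective. Section 3 proves the convergence theorem and its converse. Section 4 treats distance-dependent weights. Section 5 gives numerical examples and discusses the limits of the results, and Section 6 concludes.

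## 2. Problem Description

### 2.1 Multi-agent graph and related flows

The target is node $0$, and the UAVs are nodes $1,\dots,n$. UAV $j$ gives weight $a_{jk}\ge0$ to agent $k\ne j$. The topology $A=(a_{jk})$ is *rooted* if a chain of positive weights leads from every UAV to the target. For symmetric weights, this means that the graph is connected. The communication model of [1] is

$$a_{jk}=\begin{cases}e^{-\sigma\|r_{jk}\|/R},&\|r_{jk}\|\le R,\\ 0,&\text{otherwise},\end{cases}\qquad r_{jk}=p_j-p_k, \tag{1}$$

where $p_j\in\mathbb R^2$ is the position of agent $j$ and $\sigma,R>0$.

Let $H$ be the $n\times n$ matrix with $H_{jj}=\sum_{k\ne j}a_{jk}$, the sum including $k=0$, and $H_{jk}=-a_{jk}$ for $j\neq k$. It is standard that $H$ is invertible exactly when $A$ is rooted. In that case put $G=H^{-1}$, $G_{i0}=0$, and

$$f^i_{jk}=G_{ij}a_{jk}-G_{ik}a_{kj}.$$

For every antisymmetric array $(b_{jk})$,

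$$\sum_{j=1}^nG_{ij}\sum_{k}a_{jk}b_{jk}=\sum_{0\le j<k\le n}f^i_{jk}b_{jk}. \tag{2}$$

Taking $b_{jk}=b_j-b_k$ and using $GH=I$ gives

$$\sum_{j<k}f^i_{jk}(b_j-b_k)=b_i-b_0 . \tag{3}$$

Thus $f^i$ is a unit flow from UAV $i$ to the target. We define the *flow length*

$$\Lambda(A)=\max_i\sum_{j<k}|f^i_{jk}|\ \ge1 .$$

On a tree, $f^i$ is the unit flow along the path from $i$ to $0$, and $\Lambda(A)$ is the depth.

For symmetric weights, $f^i_{jk}=a_{jk}(h_j-h_k)$ with potentials $h_j=G_{ij}$. Call a node set $W$ a *level cut* if no potential outside $W$ exceeds a potential in $W$. Applying (3) to the indicator of a level cut yields

$$\sum_{j\in W,\ k\notin W}|f^i_{jk}|\le1. \tag{4}$$

Ordering the nodes by potential produces $n$ level cuts, and every edge crosses at least one of them. Hence

$$\Lambda(A)\le n\quad\text{for every connected undirected topology.} \tag{5}$$

### 2.2 Problem formulation

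UAV $i$ has speed $v_i$, heading $\phi_i$ and input $u_i=(\dot v_i,\dot\phi_i)^\top$, so that

$$\ddot p_i=M_iu_i,\qquad M_i=\begin{bmatrix}\cos\phi_i&-v_i\sin\phi_i\\ \sin\phi_i&v_i\cos\phi_i\end{bmatrix}.$$

As in the analysis of [1], the inputs are not saturated and $v_i\neq0$, so $M_i$ is invertible.

The desired offsets are $P_i=\delta(\cos\psi_i,\sin\psi_i)^\top$ with $\psi_{i+1}-\psi_i=2\pi/n$, and $P_0=0$. The errors are $e_i=p_i-p_0-P_i$. Our objective is to make all $e_i$ vanish identically after a finite time.

## 3. Decentralized Formation Controller

Write $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sign}x$. For $k_1,k_2>0$ and $-\frac12<\tau<0$, let

$$\Phi(x,\dot x)=k_1\lceil x\rfloor^{\alpha_1}+k_2\lceil\dot x\rfloor^{\alpha_2},\qquad \alpha_1=1+2\tau,\quad\alpha_2=\frac{1+2\tau}{1+\tau}.$$

With $\Phi$ acting componentwise, the controller of [1] is

$$u_i=\frac{M_i^{-1}}{\sum_ja_{ij}}\sum_ja_{ij}\big[\ddot p_j-\Phi(e_i-e_j,\dot e_i-\dot e_j)\big]. \tag{6}$$

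Let $x_i$ denote either Cartesian component of $e_i$, and put $z_i=(x_i,\dot x_i)$, so that $z_0=0$. Equation (6) reads $(H\ddot x)_j=-\sum_ka_{jk}\Phi(z_j-z_k)$. It therefore determines the inputs uniquely exactly when the topology is rooted. By (2), the closed loop is then

$$\ddot x_i=-\sum_{j<k}f^i_{jk}(t)\,\Phi(z_j-z_k). \tag{7}$$

A solution is a locally absolutely continuous state trajectory that satisfies (7) almost everywhere.

The gains enter our conditions through

$$\zeta=\frac{k_2}{2k_1^{1/(2+2\tau)}},\qquad\bar\zeta=\min\{1,\zeta\}.$$

To state the error bounds, we use a linear comparison system. For $\ell>0$, let

$$K_1=2^{\alpha_1-1}k_1,\qquad K_2=(7\ell/2)^{\alpha_2-1}k_2,$$

and let $s_1,s_2$ be the roots of $s^2-K_2s+K_1$, with $|s_1|\le|s_2|$. They satisfy $0<\operatorname{Re}s_1\le\operatorname{Re}s_2$ and

$$\min\{\sqrt{K_1},K_1/K_2\}\le|s_1|\le\sqrt{K_1}.$$

Since $K_1/K_2$ is proportional to $\ell^{1-\alpha_2}$, we have $|s_1|>\ell$ for small $\ell$. By continuity, we can fix $\ell$ so that $|s_1|=\ell$. These constants depend only on $k_1,k_2,\tau$.

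We call $X_0>0$ *admissible* if, for all UAVs and both components,

$$|x_i(0)|<X_0,\qquad\big|x_i(0)+X_0^{|\tau|}\dot x_i(0)/s_1\big|<\tfrac34X_0 .$$

For any initial state, every sufficiently large $X_0$ is admissible.

**Theorem 1.** *Let $A(t)$ be measurable. Suppose that, for almost all $t$, it is rooted and $\Lambda(A(t))\le\bar\Lambda$, where*

$$\bar\Lambda|\tau|\le\bar\zeta/8. \tag{8}$$

*Let $X_0$ be admissible, and put $\gamma=\operatorname{Re}s_1/12$ and $X(t)=\max\{0,X_0^{|\tau|}-\gamma|\tau|t\}^{1/|\tau|}$. Then every solution of (7) extends to all $t\ge0$ and satisfies*

$$|x_i(t)|\le X(t),\qquad|\dot x_i(t)|\le\tfrac74\ell X(t)^{1+\tau}. \tag{9}$$

*In particular, the formation is exact from the time $t_s=X_0^{|\tau|}/(\gamma|\tau|)$ onward. For connected undirected topologies with arbitrary weights, one may take $\bar\Lambda=n$.*

**Proof.** We first compare (7) with a linear system at a given error scale, and then let that scale shrink. Condition (8) gives $|\tau|\le\frac18$, so $\frac34\le\alpha_1<\alpha_2<1$. Since $\ell\le\sqrt{K_1}$ and $\alpha_2-1=\tau/(1+\tau)$,

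$$\frac{K_2}{2\sqrt{K_1}}\ge\Big(\frac74\Big)^{\tau/(1+\tau)}\zeta\ge\Big(\frac74\Big)^{-1/7}\zeta\ge\frac89\zeta. \tag{10}$$

Moreover, $\operatorname{Re}s_2/|s_2|=\min\{1,K_2/(2\sqrt{K_1})\}$. Therefore

$$K_1=\ell|s_2|\le\frac{9\ell\operatorname{Re}s_2}{8\bar\zeta},\qquad K_2\le2\operatorname{Re}s_2. \tag{11}$$

The following lemma bounds the distance between a fractional power and its chord.

**Lemma 1.** *If $\frac34\le\alpha<1$, $B>0$ and $|x|\le B$, then $\big|\lceil x\rfloor^\alpha-B^{\alpha-1}x\big|\le\frac{27}{64}(1-\alpha)B^\alpha$.*

Indeed, the maximum of $x^\alpha-x$ on $[0,1]$ is $(1-\alpha)(1+1/\nu)^{-\nu}$ with $\nu=\alpha/(1-\alpha)\ge3$, and $(1+1/\nu)^\nu$ is increasing.

Suppose now that, for some $X>0$, all UAVs satisfy $|x_j|\le X$ and $|\dot x_j|\le\frac74\ell X^{1+\tau}$. Apply Lemma 1 in (7), with $B=2X$ for position differences and $B=\frac72\ell X^{1+\tau}$ for velocity differences. The linear parts telescope by (3), which gives

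$$\ddot x_i=-K_1X^{2\tau}x_i-K_2X^\tau\dot x_i+d_i, \tag{12}$$

where

$$|d_i|\le\frac{27}{64}\bar\Lambda|\tau|\Big(4K_1+\frac{7\ell K_2}{2(1+\tau)}\Big)X^{1+2\tau}.$$

By (11), the expression in parentheses is at most $\frac{25}{2}\ell\operatorname{Re}s_2/\bar\zeta$. Hence

$$|d_i|\le\Gamma\ell\operatorname{Re}s_2\,X^{1+2\tau},\qquad\Gamma:=\frac{16\bar\Lambda|\tau|}{3\bar\zeta}\le\frac23. \tag{13}$$

Next take $X=X(t)$ for $t<t_s$, so that $\dot X=-\gamma X^{1+\tau}$. Define the possibly complex quantities

$$y_i=\frac{x_i}{X}+\frac{\dot x_i}{s_1X^{1+\tau}}.$$

Initially, $|x_i|<X$ and $|y_i|<\frac34$ for all UAVs and both components. Suppose that one of these inequalities first fails at $t_1<t_s$. On $[0,t_1]$ we have

$$|\dot x_i|=\ell X^{1+\tau}|y_i-x_i/X|\le\tfrac74\ell X^{1+\tau},$$

so (12) and (13) apply. Using $s_1+s_2=K_2$ and $s_1s_2=K_1$, we obtain almost everywhere

$$X^{-\tau}\dot y_i=-s_2y_i+\frac{d_i}{s_1X^{1+2\tau}}+\gamma\Big[(1-|\tau|)y_i+|\tau|\frac{x_i}X\Big].$$

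The bracket has modulus at most one. The last two terms thus have total modulus at most $(\frac23+\frac1{12})\operatorname{Re}s_2$, and

$$\frac{d}{dt}|y_i|\le X^\tau\operatorname{Re}s_2\,\big(\tfrac34-|y_i|\big).$$

Gronwall's inequality gives $|y_i(t_1)|<\frac34$ for every $i$.

It follows that $|x_i(t_1)|=X(t_1)$ for some $i$, and by symmetry we may assume $x_i(t_1)=X(t_1)$. At that time, $\dot x_i/(s_1X^{1+\tau})=y_i-1$ has negative real part and modulus greater than $\frac14$. Since $\operatorname{Re}(1/s_1)>0$,

$$\dot x_i<-\tfrac14\ell X^{1+\tau}<\dot X .$$

This is impossible at the first time at which $x_i$ reaches $X$ from below. Hence (9) holds on $[0,t_s)$, and by continuity the errors and their derivatives vanish at $t_s$.

From a zero state, we may restart the argument with any $X_0'\in(0,X_0]$. The state is then zero again after the delay $(X_0')^{|\tau|}/(\gamma|\tau|)$. These delays fill $(0,t_s]$, so the state remains zero.

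Finally, the right side of (7) is measurable in time, continuous in the state and locally bounded. Solutions therefore exist locally, and (9) extends them to all times. The last assertion is (5). ∎

By (9), each UAV speed differs from the target speed by at most $\frac{7\sqrt2}{4}\ell X_0^{1+\tau}$. If the target is always faster than this, the assumption $v_i\ne0$ holds automatically.

The next theorem shows that neither the factor $n$ nor the factor $\bar\zeta$ can be removed from the undirected form of (8).

**Theorem 2.** *Let $n\ge2$, $k_1,k_2>0$, $-\frac12<\tau<0$, and*

$$n|\tau|\ge\min\{16,\,160\zeta\}. \tag{14}$$

*For every $t_d>0$, there is a sequence of connected undirected graphs with unit weights, each held for a time at least $t_d$, under which (7) has an unbounded solution. If $t_d$ may be chosen small, such solutions start arbitrarily close to the formation.*

**Proof.** Rescaling time by $\sqrt{k_1}$, we may assume $k_1=1$ and $k_2=2\zeta$. We keep the second component of every error at zero. If the target flies along the second axis, no UAV speed vanishes.

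For $\rho\ne0$, let $S_\rho(x,\dot x)=(\rho x,\rho|\rho|^\tau\dot x)$. If $x(t)$ solves (7) for $A(t)$, then $\rho x(|\rho|^\tau t)$ solves it for $A(|\rho|^\tau t)$. Large $|\rho|$ lengthens the dwell times, and small $|\rho|$ shrinks the initial state. It is therefore enough to find one unbounded solution with some positive dwell time.

*Step 1: A scalar equation.* Put $D(z)=2\Phi(z)-\Phi(2z)$ and $c_l=2-2^{\alpha_l}$, so that $0<c_2<c_1<1$. Consider

$$\begin{aligned}\ddot w&=-\Phi(w,\dot w)+\theta(t)D(w,\dot w)\\&=-(1-\theta c_1)\lceil w\rfloor^{\alpha_1}-2\zeta(1-\theta c_2)\lceil\dot w\rfloor^{\alpha_2}.\end{aligned} \tag{15}$$

This equation has the same scaling symmetry as (7). Since $c_1=2(1-4^{-|\tau|})$, concavity and the inequality $1-e^{-x}\ge x(1-x/2)$ give, respectively,

$$c_1\ge2|\tau|,\qquad\frac{c_1}{1+\alpha_1}\ge|\tau|\ln4. \tag{16}$$

An *expanding arc* is a solution of (15) on an interval $[0,t_*]$, with piecewise constant $\theta$, such that:

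- $w(0)>0$ and $\dot w(0)>0$;
- the final state is $S_\rho$ of the initial state, for some $|\rho|>1$;
- $|w|^{\alpha_1-1}+|\dot w|^{\alpha_2-1}$ is integrable.

**Lemma 2.** *(a) If $Lc_1>1$, there is an expanding arc with constant $\theta\in(0,L)$. (b) If $\theta_0c_1<1$ and $\theta_0|\tau|\ge3.3\,\zeta$, there is an expanding arc with $\theta(t)\in\{0,\theta_0\}$.*

For (a), let $\dot w=\beta w^{1+\tau}$ and $w(0)=1$, with $\beta>0$. This function solves (15) with

$$\theta=\frac{(1+\tau)\beta^2+\Phi(1,\beta)}{D(1,\beta)},$$

which tends to $1/c_1$ as $\beta\to0$. Its state at time $t$ is $S_{w(t)}(1,\beta)$, so any small $\beta$ will do.

For (b), start from $(w,\dot w)=(-1,0)$. Take $\theta=0$ while $w<0$, and then $\theta=\theta_0$ until the motion stops. Let $U=1/(1+\alpha_1)$. While $\dot w\ge0$, the energy balance gives $\dot w^2\le2U=1/(1+\tau)$. Hence

$$\dot w^{\alpha_2}\le\exp\frac{(1+2\tau)|\tau|}{2(1+\tau)^2}\le e^{1/8},$$

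where the last step uses $(1+2\tau)+|\tau|=1+\tau$. The friction force is thus at most $\nu=2e^{1/8}\zeta$. Because $3.3\ln4>4e^{1/8}$, inequality (16) yields

$$U>\theta_0c_1U>2\nu .$$

The energy balance now gives

$$\tfrac12\dot w^2\ge(U-\nu)(1+w)\quad(-1\le w\le0),\qquad \tfrac12\dot w^2\ge\theta_0c_1U-2\nu\quad(0\le w\le1).$$

The initial acceleration is positive, so $w$ passes $1$ with positive speed. After that, $\ddot w\le-(1-\theta_0c_1)$ until the motion stops at some $\rho_1>1$.

The state is then $S_{-\rho_1}(-1,0)$, and we continue with the scaled copy of the same motion. At each zero of $w$ or $\dot w$, the one-sided derivatives of that function are nonzero, which gives the required integrability. The piece from a point with $0<w<1$ to its scaled image is an expanding arc. This proves Lemma 2.

*Step 2: The case $|\tau|\ge10\zeta$.* Link every UAV to the target, and take $x_1=-x_2=w$ and $x_i=0$ for $i>2$. If $a_{10}=a_{20}$ and the only other possible link is $\{1,2\}$, the closed loop reduces to (15) with

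$$\theta=\frac{a_{12}}{a_{10}+2a_{12}}. \tag{17}$$

With unit weights, switching the link $\{1,2\}$ gives $\theta\in\{0,\frac13\}$. Lemma 2(b) applies, and concatenating scaled copies of the arc proves the theorem in this case.

From now on, assume $|\tau|<10\zeta$. Then (14) implies $n>16$. Put $L=(n-8)/24$. If $n|\tau|\ge16$, then $Lc_1>1$ by (16). If $n|\tau|\ge160\zeta$, then $L|\tau|>10\zeta/3$. We apply Lemma 2(a) when $Lc_1>1$, and otherwise Lemma 2(b) with $\theta_0=0.99L$. In either case, we obtain an expanding arc with $0\le\theta(t)<L$.

*Step 3: Realizing (15) as an average over trees.* Form $q=\lfloor n/3\rfloor$ triples of UAVs. Any remaining UAVs stay linked only to the target, with zero error. Label the members of each triple by $\xi_i=-1,1,0$, and set $\xi_0=0$. We use only spanning trees $T$ of these $3q+1$ nodes whose edges join different labels.

Along the path in $T$ from the target to $i$, let $N_i(T)$ be the number of label increments $+2$ minus the number of increments $-2$. Let $F_T$ be the right side of (7) for $T$. At the state $z_i=\xi_iz$, summation along these paths gives

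$$F_T=-\xi\,\Phi(z)+N(T)\,D(z). \tag{18}$$

We claim that the convex hull of the vectors $N(T)$ contains the cube $[-L,L]^{3q}$.

Given $b\in\mathbb R^{3q}$, choose the $q'=\lfloor(q-1)/2\rfloor$ triples with the smallest sums of $|b_i|$. Let $T^+$ contain a path from the target through these triples, each visited in the label order $-1,1,0$. Let $T^-$ contain the corresponding path with the order $1,-1,0$. Then $N_i(T^+)+N_i(T^-)=\xi_i$ for the UAVs on the paths.

In $T^\pm$, the first two nodes of the path have different labels and $N=0$. The last two have different labels and $N=\pm q'$. Each other UAV can therefore be attached as a leaf with either of these values. We choose the attachments so that $N_i(T^+)+N_i(T^-)=q'\operatorname{sign}b_i$. It follows that

$$b^\top\big(N(T^+)+N(T^-)\big)\ge\Big[q'\Big(1-\frac{q'}q\Big)-\frac{q'}q\Big]\|b\|_1\ge\frac{q-2}4\|b\|_1\ge2L\|b\|_1 .$$

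Thus $\max_Tb^\top N(T)\ge L\|b\|_1$ for every $b$, and the claim follows by separation.

Each vector $\theta(t)\xi$ lies in the interior of this hull. It is therefore a convex combination of all the $N(T)$, with strictly positive, piecewise constant coefficients $\bar\pi_T(t)$. By (18), the function $\bar x=\xi w$, with state $\bar Z=(\bar x,\dot{\bar x})$, satisfies

$$\ddot{\bar x}=\sum_T\bar\pi_T(t)F_T(\bar Z).$$

*Step 4: From the average to switching.* Choose $t_0\in(0,t_*)$ so that $w,\dot w>0$ on $[0,t_0]$. There $D(w,\dot w)>0$, so by (18) the linear map

$$\pi\mapsto\Big(\sum_T\pi_T,\ \sum_T\pi_TF_T(Z)\Big)$$

is onto at $Z=\bar Z(t)$. By compactness, it has a uniformly bounded right inverse near these states.

Let $\mathcal B$ be a small closed ball centered at $\bar Z(0)$, on which the position vector is nonzero. For $Z^0\in\mathcal B$, define $\tilde x$ on $[0,t_0]$ by adding a cubic polynomial to $\bar x$, so that its state $\tilde Z$ starts at $Z^0$ and equals $\bar Z$ at $t_0$. Put $\tilde x=\bar x$ afterward. If $\mathcal B$ is small enough, the right inverse provides measurable coefficients with

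$$\ddot{\tilde x}=\sum_T\pi_T(t)F_T(\tilde Z),\qquad\sum_T\pi_T=1,\qquad\pi_T\ge\pi_{\min}>0,$$

uniformly in $Z^0$. We may also assume that, across every tree edge, the position and velocity differences of $\tilde Z$ have moduli at least $|w|/2$ and $|\dot w|/2$.

For $0<\alpha<1$ and $b\ne0$, we have $|\lceil a\rfloor^\alpha-\lceil b\rfloor^\alpha|\le2|b|^{\alpha-1}|a-b|$. Hence there is an integrable function $\kappa$, independent of $Z^0$ and $T$, such that for almost all $t$,

$$\|F_T(Z)-F_T(\tilde Z(t))\|\le\kappa(t)\|Z-\tilde Z(t)\|\quad\text{for all }Z. \tag{19}$$

Divide $[0,t_*]$ into $J$ equal intervals. Within each such interval $I$, use each tree $T$ for a time $\int_I\pi_T\,dt\ge\pi_{\min}t_*/J$. Call the resulting signal $T(t)$. The functions $F_T(\tilde Z(\cdot))$ are uniformly bounded and equicontinuous, so

$$\sup_{Z^0\in\mathcal B,\ t\le t_*}\Big\|\int_0^t\big[F_{T(s)}(\tilde Z(s))-\ddot{\tilde x}(s)\big]ds\Big\|\to0\qquad(J\to\infty).$$

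By (19) and Gronwall's inequality, every switched solution $Z$ starting from $Z^0$ approaches $\tilde Z$ uniformly. Since $\tilde Z(t_*)=S_\rho\bar Z(0)$, a single value of $J$ ensures $Z(t_*)\in S_\rho\mathcal B$ for all $Z^0\in\mathcal B$.

Repeating the construction with the scaling symmetry gives a solution that visits $S_\rho^k\mathcal B$ for every $k$. This solution is unbounded, and its dwell times are at least $\pi_{\min}t_*/J$. ∎

## 4. Connectivity under Distance-Dependent Weights

The graphs in Theorem 2 are imposed from outside. Under the model (1), UAVs that are close together are strongly linked, and this limits the flow length. The model also allows us to certify connectivity from the initial state.

**Theorem 3.** *Let the weights be given by (1), let $X_0$ be admissible, and put*

$$m=\Big(1+\Big\lfloor\frac{3\max\{1,\sigma\}(\delta+X_0)}R\Big\rfloor\Big)^2,\qquad\bar\Lambda=\min\{n,28m^2\}.$$

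*Suppose that (8) holds.*

*(i) Every solution along which the graph is connected at almost all times satisfies (9).*

*(ii) Suppose also that $\zeta\ge\frac98$, and that every edge $\{i,j\}$ of some spanning tree of $\{0,\dots,n\}$ satisfies*

$$\max\Big\{\|P_i-P_j\|,\ \|r_{ij}(0)\|,\ \Big\|r_{ij}(0)+\frac{\dot r_{ij}(0)}{s_2X_0^\tau}\Big\|\Big\}<R-16\bar\Lambda|\tau|X_0. \tag{20}$$

*Then Filippov solutions exist for all $t\ge0$. Along every solution, ordinary or Filippov, the links of this tree stay shorter than $R$ and (9) holds.*

**Proof.** We begin with a bound on the flow length that does not involve the number of nodes.

**Lemma 3.** *Let $A$ be symmetric and connected, with weights at most one. Suppose that the nodes can be partitioned into at most $m$ cells, such that $a_{jk}\ge a>0$ for distinct nodes in the same cell, where $a\le1$. Then $\Lambda(A)\le10m^2/a$.*

To prove this, fix $i$ and its potentials $h_j$, and put $K=4/a$. For a cell $C$, let $\mu_C$ be a median of its potentials, and let $\Delta_C=\sum_{j\in C}|h_j-\mu_C|$. Inequality (4) for the cut $\{h>\mu_C\}$ gives

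$$\tfrac12a|C|\sum_{j\in C}(h_j-\mu_C)_+\le1.$$

The cut $\{h\ge\mu_C\}$ gives the same bound for the negative parts. Thus $|C|\Delta_C\le K$, and the edges inside $C$ carry total absolute flow at most $K$.

Now consider edges $\{j,k\}$ with $j\in C$, $k\in C'\neq C$ and $|C|\le|C'|$. Put $\eta=K/(|C||C'|)$, and call $k$ *far* if $|h_k-\mu_{C'}|>\eta$. At most $\Delta_{C'}/\eta\le|C|$ nodes are far. We divide the edges into four classes.

1. Both potentials lie within $\eta$ of $\mu_{C'}$. These edges carry at most $2\eta|C||C'|=2K$.
2. The node $k$ is not far, but $|h_j-\mu_{C'}|>\eta$. These edges cross one of two level cuts, and carry at most $2$.
3. The node $k$ is far, and the potentials lie strictly on opposite sides of $(\mu_C+\mu_{C'})/2$. These edges carry at most $1$.
4. The node $k$ is far, and the potentials lie on one closed side of that midpoint. One of the two medians is then a nearest median for both potentials, so $|h_j-h_k|\le|h_j-\mu_C|+|h_k-\mu_{C'}|$. These edges carry at most $|C|\Delta_C+|C|\Delta_{C'}\le2K$.

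The total is at most $mK+\binom m2(4K+3)\le10m^2/a$, which proves Lemma 3.

The proof of Theorem 1 uses the bound on $\Lambda$ only at times when all position error components are at most $X_0$ in modulus. At such times, all agents lie in a square of side $2(\delta+X_0)$ centered at the target. Divide it into $m$ equal squares. Their diameters are strictly less than $R/\max\{1,\sigma\}$, so Lemma 3 applies with $a=1/e$. Together with (5), this gives $\Lambda\le\bar\Lambda$ and proves (i).

For (ii), consider the open set of states at which all the tree links are shorter than $R$. There the closed loop is measurable and locally bounded, so Filippov solutions exist locally [19]. The flows that satisfy (3) and have length at most $\bar\Lambda$ form a compact convex set. The strict bound on the cell diameters also persists at nearby states. Hence (12) and (13) hold for Filippov solutions as well, and (9) holds as long as the solution stays in this open set.

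We may therefore use (12) and (13) with the fixed scale $X=X_0$. By (10), the numbers $\bar s_l=s_lX_0^\tau$ are real and positive. Let $\bar e_i$ solve the linear equation (12) with $d_i=0$ and the same initial data as $e_i$. The impulse response of that equation is nonnegative and has integral $1/(\bar s_1\bar s_2)$. Since $|d_i|\le\Gamma\bar s_1\bar s_2X_0$, we obtain

$$\|e_i-\bar e_i\|\le\sqrt2\,\Gamma X_0 .$$

For a tree edge, put $\bar e=\bar e_i-\bar e_j$ and $g=\bar e+\dot{\bar e}/\bar s_2$. Then $\dot g=-\bar s_1g$ and $\dot{\bar e}=\bar s_2(g-\bar e)$. Thus $\bar e(t)$ stays in the convex hull of $0$, $\bar e(0)$ and $g(0)$. Consequently, $\|r_{ij}(t)\|$ is at most the left side of (20) plus

$$2\sqrt2\,\Gamma X_0\le16\bar\Lambda|\tau|X_0 .$$

The solution therefore remains in a compact subset of the open set, which proves (ii). ∎

**Corollary 1.** *Let the weights be given by (1), with $2\delta<R$. If the links shorter than $R$ form a connected graph at $t=0$, then there are gains and a value $\tau<0$, depending on the initial state, for which the closed loop (7) preserves connectivity and reaches the formation in finite time.*

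**Proof.** Choose a spanning tree of such links, and fix $X_0>\frac43\max|x_i(0)|$ and $\zeta=\frac98$. Choose $|\tau|$ so small that (8) holds and the first two terms of (20) satisfy that inequality. With $\zeta$ and $\tau$ fixed, the numbers $\ell,s_1,s_2$ can be taken proportional to $\sqrt{k_1}$. For large $k_1$, the value $X_0$ is therefore admissible, and the third term of (20) satisfies the inequality too. ∎

### 4.1 A special periodic solution

Theorem 3 removes the dependence on team size, but it still requires enough damping relative to $|\tau|$. We now show that such a requirement is necessary, even if no link ever switches.

**Theorem 4.** *Let $n=2$, and let the weights be given by (1) with any $\sigma,R>0$ and $0<\delta<R/2$. There is $c_*>0$ with the following property. For every $\tau<0$ sufficiently close to zero, there are positive gains with $\zeta\ge c_*|\tau|$ and an orientation $\psi_1$ for which (7) has a nonzero periodic solution. Along this solution, the graph is complete at all times.*

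**Proof.** Write $\psi=\psi_1$, and seek a solution with $e_1=-e_2=e$ and $r:=\|P_1+e\|<R/2$. As in (17), each component $w$ of $e$ must satisfy

$$\ddot w=-\Phi(w,\dot w)+\frac{2\Phi(w,\dot w)-\Phi(2w,2\dot w)}{2+\exp(\sigma r/R)}.$$

Set $\tau=-\varepsilon$, $k_1=1+\varepsilon b$ and $k_2=\varepsilon c$. Uniformly on bounded sets,

$$\Phi(w,\dot w)=w+\varepsilon(bw-2w\ln|w|+c\dot w)+o(\varepsilon).$$

The equation therefore takes the form $\ddot e+e=\varepsilon g$, where $g$ extends continuously to $\varepsilon=0$. At $\varepsilon=0$, its components are

$$(\chi(r)-b+2\ln|w|)\,w-c\dot w,\qquad\chi(r)=\frac{4\ln2}{2+\exp(\sigma r/R)}. \tag{21}$$

Let $q_\pm=\chi''(\delta)\pm\chi'(\delta)/\delta$ and $E=\exp(\sigma\delta/R)$. Then

$$q_-=4\ln2\,\frac{\sigma^2}{R^2}\frac{E}{(2+E)^2}\Big[\frac{E-2}{E+2}+\frac1{\ln E}\Big]>0,$$

because $1/\ln E>1$ when $E<2$. Fix $\beta\in(0,\pi/4)$ with $|q_+|\cos2\beta<q_-/2$.

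We seek $e=e^0+\tilde e$, where $\tilde e$ is $2\pi$-periodic with no first harmonic. The components of $e^0$ are $\operatorname{Re}(Z_l\exp(\mathrm it))$, with

$$Z_1=a\exp(\mathrm i\beta),\qquad Z_2=a\exp(u-\mathrm i\beta),\qquad a>0.$$

The first harmonics of $g$ vanish exactly when the two numbers

$$I_l=\frac1{\pi Z_l}\int_0^{2\pi}g_l\exp(-\mathrm it)\,dt$$

vanish. Equivalently, $\Psi=0$, where the real vector $\Psi$ is defined by

$$\Psi_1+\mathrm i\Psi_2=\tfrac12(I_2-I_1),\qquad\Psi_3+\mathrm i\Psi_4=-\tfrac12(I_1+I_2).$$

We treat $\omega=(u,\psi,b,c)$ as the unknown parameters.

First let $\varepsilon=0$ and $\tilde e=0$. Let $\chi_k$ be the coefficient of $\exp(\mathrm ikt)$ in the Fourier series of $\chi(\|P_1+e^0(t)\|)$, and put $c_0=\frac1\pi\int_0^{2\pi}\cos^2t\,\ln|\cos t|\,dt$. From (21),

$$I_l=\chi_0-b+2\ln|Z_l|+2c_0-\mathrm ic+\chi_2\bar Z_l/Z_l .$$

Consequently,

$$\begin{aligned}\Psi_1&=u-\operatorname{Im}\chi_2\,\sin2\beta,\\ \Psi_2&=\operatorname{Re}\chi_2\,\sin2\beta,\\ \Psi_3&=b-\chi_0-2\ln a-u-2c_0-\operatorname{Re}\chi_2\,\cos2\beta,\\ \Psi_4&=c-\operatorname{Im}\chi_2\,\cos2\beta.\end{aligned}$$

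The Hessian $Q$ of $\chi(\|\cdot\|)$ at $P_1$ satisfies $\operatorname{tr}Q=q_+$, $Q_{11}-Q_{22}=q_-\cos2\psi$ and $2Q_{12}=q_-\sin2\psi$. For $|u|\le a$ and $|\psi|\le\pi/8$, Taylor expansion gives, uniformly,

$$\begin{aligned}\chi_2&=\frac18\sum_{l,l'}Q_{ll'}Z_lZ_{l'}+O(a^3)\\&=\frac{a^2}8\big[q_+\cos2\beta+q_-\sin2\psi+\mathrm iq_-\cos2\psi\sin2\beta\big]+O(a^3).\end{aligned}$$

Fix $a$ sufficiently small. Then $r<R/2$ and $\operatorname{Im}\chi_2>0$ throughout this range. Moreover, $\pm\Psi_1>0$ at $u=\pm a$, and $\pm\Psi_2>0$ at $\psi=\pm\pi/8$. Choose $b_0$ and $c_+$ large and $c_->0$ small. On the box

$$\Omega=[-a,a]\times[-\tfrac\pi8,\tfrac\pi8]\times[-b_0,b_0]\times[c_-,c_+],$$

each $\Psi_l$ is then positive on the upper $l$th face and negative on the lower $l$th face. By uniform continuity, these signs and the bound $r<R/2$ persist for $\|\tilde e\|_{C^1}\le\eta$ and all small $\varepsilon$, for some $\eta>0$.

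For a continuous $2\pi$-periodic function $g$, let $\mathcal Kg$ be the periodic function $y$ without first harmonic for which $\ddot y+y$ equals $g$ minus its first harmonic. The operator $\mathcal K$ is bounded into $C^2$, and hence compact into $C^1$. Let $\Pi$ be the nearest-point projection onto $\Omega$. For small $\varepsilon>0$, the map

$$(\tilde e,\omega)\mapsto\big(\varepsilon\mathcal Kg,\ \Pi(\omega-\Psi)\big)$$

is continuous and compact, and it sends the closed convex set $\{\|\tilde e\|_{C^1}\le\eta\}\times\Omega$ into itself. Schauder's theorem gives a fixed point.

The strict signs exclude every face of $\Omega$, so $\Psi=0$ at this point. Thus $e=e^0+\tilde e$ solves $\ddot e+e=\varepsilon g$, and its first harmonic is nonzero. Finally, $k_1\to1$ as $\varepsilon\to0$, so $\zeta\ge c_-\varepsilon/4$ for small $\varepsilon$. A target that flies faster than $\max\|\dot e\|$ keeps both UAV speeds nonzero. ∎

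## 5. Numerical Examples

The following numbers are evaluations of the conditions above. No simulation is involved.

The gains used in [1] are $k_1=1$ and $k_2=1.6$, which give $\zeta=0.8$. For four UAVs, Theorem 1 guarantees finite-time formation under all connected undirected topologies when $-0.025\le\tau<0$. With the same gains, Theorem 2 shows that switching can destabilize the choice $\tau=-0.2$ for $n\ge80$, and the choice $\tau=-0.1$ for $n\ge160$.

For initial condition A of [1], we have $n=4$, $\delta=100$ and $R=300$. Each UAV starts within $134$ m of the target, with relative speed below $20$ m/s. Take $k_1=1$, $k_2=2.25$ and $\tau=-0.005$. Then $s_1\approx0.61$, $s_2\approx1.63$, and $X_0=400$ is admissible. For the four links to the target, the left side of (20) is below $147$ and the right side equals $172$. These links are therefore never lost in the closed loop (7).

### 5.1 Discussion

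Theorems 1 and 2 show that the admissible range of $|\tau|$ under arbitrary connected undirected switching has order $\min\{1,\zeta\}/n$. Their constants differ by a factor between $128$ and $1280$, and we do not determine the exact threshold. In particular, the four-UAV simulations of [1] with $\tau=-0.1$ and $\tau=-0.2$ lie between the two conditions. The constant $28m^2$ in Theorem 3 is also large, so it improves on $n$ only for large teams.

The factor $1/|\tau|$ in the settling time is unavoidable. On the star graph, the energy $V=\frac12\dot x_i^2+k_1|x_i|^{1+\alpha_1}/(1+\alpha_1)$ satisfies $\dot V\ge-k_2(2V)^{(1+\alpha_2)/2}$. Settling therefore takes at least

$$\frac{1+\tau}{k_2|\tau|}\,\big(2V(0)\big)^{(1-\alpha_2)/2}.$$

The instability in Theorem 2 arises because fractional powers do not add along a path. It does not apply to designs that first reconstruct each UAV's own tracking error from additional messages. Input saturation and collision avoidance are outside the present analysis.

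## 6. Conclusion

This paper gives an explicit condition under which the fractional-power controller of [1] achieves target-centric formation in finite time. For arbitrary connected undirected switching, the condition is optimal up to absolute constants in both team size and damping. For distance-dependent weights and bounded initial errors, the condition can be made independent of team size, and with enough damping and an initial range margin, connectivity is preserved. A periodic solution on a complete graph shows that connectivity alone does not imply convergence. Finding the exact threshold remains open.
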